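# Actual Causation and the Cost of Structural Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers (2025) defines actual causation as counterfactual dependence in some *structural simplification* of a causal model, and reports that its verdicts are almost those of his earlier definition. The earlier definition, like those of Halpern and Pearl, uses a fixed number of quantifiers over sets of variables and their values. I prove that no definition of that form is equivalent to the new one. On $n$ binary variables, expressing the new definition by a causal formula of depth at most $n/(100\log n)$ requires size $2^{\Omega(n^2)}$. This is tight, whereas the earlier definitions have constant-depth formulas of size $2^{O(n)}$. The bound is unconditional and holds for deterministic models that share one graph and one actual state. On an explicit distribution of such models, formulas of that depth and size $2^{o(n^2)}$ give the right verdict with probability at most $1/2+2^{-\Omega(n)}$. Under the Exponential Time Hypothesis, deciding actual causation takes time $2^{\Theta(n^2)}$ even when the outcome of every experiment is given. Both bounds stem from the requirement that deleting an edge must delete an ancestor–descendant pair. Without it, five quantifiers suffice.

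**Keywords:** actual causation; structural simplification; nondeterministic causal models; lower bounds

## 1 Introduction

Beckers (2025) proposes that one event is an actual cause of another when the second counterfactually depends on the first in some *structural simplification* of the causal model. A simplification deletes edges and replaces their influence with nondeterminism. The proposal thus quantifies over subgraphs, whereas the three Halpern–Pearl (HP) definitions (Halpern, 2016) and Beckers's earlier definitions (Beckers, 2021, 2022) quantify over a few sets of variables and their values. Still, Beckers reports that on deterministic models the new definition behaves almost like his earlier one. They agree on all examples in (Beckers, 2021), and he describes the one disagreement that he presents as rare.

Can this near agreement be improved to an equivalence by amending the earlier definition? I show that it cannot. There is a distribution of deterministic models on which *every* definition with a fixed number of such quantifiers agrees with the new one essentially no more often than a coin toss does. On $n$ binary variables, an equivalent definition needs $\Omega(n/\log n)$ quantifiers, and $\Omega(n)$ if they alternate a bounded number of times. The latter bound is tight. Under the Exponential Time Hypothesis, trying all subgraphs is also an optimal algorithm, up to a constant factor in the exponent.

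Existing complexity results concern the HP definitions. They establish completeness for classes such as NP, $\Sigma_2^P$ and $D_2^P$ (Eiter and Lukasiewicz, 2002; Aleksandrowicz et al., 2017), and have recently been extended to fault trees (Caltais et al., 2026). On binary variables all of those definitions can be decided in time $2^{O(n)}$, so the bounds below are false for them. I know of no earlier lower bound for the new definition.

I first recall the definition (Sec. 2) and explain informally why it is hard (Sec. 3). I then say how to measure the size of a definition (Sec. 4), construct the hard models (Sec. 5), and state the lower bounds (Sec. 6). The Appendix contains the proofs.

## 2 Causal Models and Structural Simplifications

The definitions in this section are those of Beckers (2025), restricted to a set $\mathcal V$ of $n$ binary variables. As in his preemption example, there are no exogenous variables. Throughout, $X$ and $Y$ are distinct variables and logarithms have base 2.

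### 2.1 Models and the Causal Language

**Definition 1.** A *causal model* $M$ consists of a directed acyclic graph $\mathcal G$ on $\mathcal V$ and, for each $Z\in\mathcal V$, a function $f_Z$ from settings of the parents $Pa_Z$ to nonempty subsets of $\{0,1\}$. A *state* $v\in\{0,1\}^{\mathcal V}$ is a *solution* if $v_Z\in f_Z(v_{Pa_Z})$ for all $Z$. In that case $(M,v)$ is a *causal setting*.

A function is *deterministic* if it only returns singletons. I then treat it as an ordinary Boolean function, and by convention it depends on each of its arguments.

The *actualized refinement* $M^v$ keeps the graph and replaces each entry $f_Z(v_{Pa_Z})$ by $\{v_Z\}$. For deterministic models, $M^v=M$. An intervention $\vec Z\gets\vec z$ replaces the equations of $\vec Z$ by the constants $\vec z$.

A *basic causal formula* has the form $[\vec Z\gets\vec z]\varphi$, where $\varphi$ is a Boolean combination of statements $W=w$. It holds in $(M,v)$ if $\varphi$ holds in all solutions of $(M^v)_{\vec Z\gets\vec z}$. We abbreviate $\neg[\vec Z\gets\vec z]\neg\varphi$ by $\langle\vec Z\gets\vec z\rangle\varphi$. A *causal formula* is a Boolean combination of basic causal formulas.

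### 2.2 Actual Causation

For $A\subseteq\mathcal V$ and a state $w$, put
$$f_Z(w_A)=\bigcup\{f_Z(c_{Pa_Z}) : c\text{ is a state with }c_A=w_A\}.$$
Only the members of $A\cap Pa_Z$ matter here, and shrinking $A$ can only enlarge the result.

**Definition 2.** A subgraph $\mathcal H\subseteq\mathcal G$ on $\mathcal V$ satisfies the *ancestor condition* if, for each deleted edge $P\to Z$, the variable $P$ is not an ancestor of $Z$ in $\mathcal H$. The corresponding *structural simplification* $M_{\mathcal H}$ has graph $\mathcal H$ and functions $w\mapsto f_Z(w_{Pa_Z^{\mathcal H}})$.

**Definition 3.** $Y=y$ *counterfactually depends* on $X=x$ in $(M,v)$ if $v_X=x$, $v_Y=y$, and $(M,v)\models\langle X\gets x'\rangle Y\ne y$ for some $x'$.

$X=x$ is an *actual cause* of $Y=y$ in $(M,v)$ if $Y=y$ counterfactually depends on $X=x$ in some setting $(M',v)$ such that $M'^{\,v}$ is a structural simplification of $M^v$.

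From now on "actual cause" refers to Definition 3. The following restatement is easier to work with.

**Lemma 4.** *Let $v_X=x$ and $v_Y=y$, and let $g_Z$ be the function of $Z$ in $M^v$. Then $X=x$ is an actual cause of $Y=y$ iff there are a subgraph $\mathcal H$ satisfying the ancestor condition and a state $w$ with $w_X\neq x$ and $w_Y\ne y$ such that, for $A_Z=Pa_Z^{\mathcal H}$,*

- **(W1)** $g_Z(v_{A_Z})=\{v_Z\}$ *for all $Z$;*
- **(W2)** $w_Z\in g_Z(w_{A_Z})$ *for all $Z\ne X$.*

*The equivalence remains true if $\mathcal H$ is replaced by a strict partial order on $\mathcal V$, with $A_Z$ the set of predecessors of $Z$.*

I call $(\mathcal H,w)$ a *witness*. Condition (W1) says that the retained parents suffice for each actual value. Condition (W2) says that $w$ might have resulted from changing $X$.

## 3 Informal Overview

The ancestor condition makes the deletion of one edge depend on deletions elsewhere.

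**Example 5.** Suzy ($X$) and Billy ($B$) throw rocks at a bottle, and either rock would suffice. The bottle shatters ($C$) only if a screen in front of it has been raised ($R$). So $C=(X\lor B)\land R$, and all variables actually equal 1.

For Suzy's throw to be a cause, we must delete the backup edge $B\to C$. Suppose that Billy's throw is what raises the screen, so that $R=B$. Then (W1) forces us to keep $B\to R\to C$, the backup edge cannot be deleted, and Suzy's throw is not a cause. Suppose instead that $R=B\lor B'$ for some further event $B'=1$. Now we can delete both $B\to R$ and $B\to C$, and Suzy's throw is a cause.

Now take many screens and many bottles, each bottle with its own backup, and suppose that all backup edges have to go. For every screen and every bottle we must break the path $B\to R\to C$ at its first or its second edge. These choices form a binary matrix. The equation of a screen restricts one row of the matrix, and the equation of a bottle restricts one column. Finding a simplification therefore amounts to filling in a crossword whose number of cells is quadratic in the number of variables. A quantifier over sets of variables, by contrast, supplies only linearly many bits.

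This count is not yet a proof, since a definition might detect a solution without naming it. Section 6 rules that out.

## 4 The Size of a Definition

I allow conjunctions and disjunctions of any arity in causal formulas. The *size* of a formula is its number of distinct subformulas, so that repeated parts are counted once. Its *depth* is the largest number of nested conjunctions and disjunctions. A basic causal formula has size 1 and depth 0, however long it is.

Definitions of actual causation are usually stated with quantifiers, in the following form.

**Definition 6.** A *scheme with $r$ quantifiers* is a statement
$$Q_1\alpha_1\cdots Q_r\alpha_r\;\theta_{\alpha_1,\dots,\alpha_r},$$
where each $Q_i$ is $\exists$ or $\forall$, each $\alpha_i$ ranges over at most $3^n$ objects, and each $\theta_{\alpha_1,\dots,\alpha_r}$ is a Boolean combination of at most $r$ basic causal formulas. The ranges and the formulas may depend arbitrarily on the graph and the actual state, but not otherwise on the equations. A *block* is a maximal run of quantifiers of the same kind.

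One quantifier can range over variables, sets of variables, states, interventions, or directed paths of the graph. Side conditions on these objects cost nothing, as we can let $\theta$ be constantly true or false where they fail. For example, when $X$ and $Y$ actually equal 1, the original HP definition says that there is an intervention $\vec W\gets\vec w$ not involving $X$ such that for every set $\vec Z$ of other variables,
$$[X\gets0,\vec W\gets\vec w]\,Y=0\;\land\;[X\gets1,\vec W\gets\vec w,\vec Z\gets v_{\vec Z}]\,Y=1.$$
This is a scheme with two quantifiers.

Moving quantifiers to the front likewise turns the updated and modified HP definitions, including "part of a cause", into schemes whose number of quantifiers does not depend on $n$. The same goes for the twelve definitions of Beckers (2021) and the reformulation of Beckers (2022). These quantify over a witness set, a network and its subsets, the values occurring in statements of sufficiency, and the competitors in a minimality clause.

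Fix the graph and the actual state. Replace each block by a conjunction or disjunction, and put each $\theta$ in disjunctive normal form. This standard translation (cf. Furst et al., 1984) shows:

> (∗) A scheme with $r$ quantifiers in $b$ blocks is equivalent to a causal formula of size $2^{O(rn)}$ and depth at most $b+2$.

So all the earlier definitions just listed have constant-depth formulas of size $2^{O(n)}$. For the new one, Lemma 4 gives the following.

**Proposition 7.** *On binary models, deterministic or not:*

1. *Actual causation is expressed by a scheme with $n+4$ quantifiers in three blocks, and by a causal formula of depth 4 and size $2^{O(n^2)}$.*
2. *If the ancestor condition is dropped from Definition 2, the resulting notion is expressed by a scheme with five quantifiers and is decidable from the tables of the equations in time $2^{O(n)}$.*

## 5 Crosswords as Causal Models

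Fix $m\ge2$, and call the $m$ rows and $m$ columns of a square grid its *lines*. A *crossword* $D$ assigns to each line $\ell$ a list $D_\ell\subseteq\{0,1\}^m$. A matrix $a\in\{0,1\}^{m\times m}$ *solves* $D$ if the word $a_\ell$ on each line $\ell$ belongs to $D_\ell$.

Let $J=\{1,\dots,m\}\times\{0,1\}$. For a word $u\in\{0,1\}^m$ and a bit $s$, put
$$E(u,s)=\{(k,u_k\oplus s):1\le k\le m\}\subseteq J.$$
Define a Boolean function $\sigma_{\ell,s}$ with arguments indexed by $J$. It returns 1 iff the set of arguments equal to 1 either has more than $m$ elements or is $E(u,s)$ for some $u\in D_\ell$.

This function is monotone. It also depends on every argument. Indeed, given an argument $(k,b)$, take an $m$-element set that omits it and contains both $(k',0)$ and $(k',1)$ for some $k'\ne k$. The function is 0 on this set and becomes 1 when $(k,b)$ is added.

**Definition 8.** The deterministic model $M_D$ has the following equations, where $(i,s)$ and $(j,t)$ range over $J$:
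$$
\begin{aligned}
X&=1,\qquad B_{j,t}=1,\\
R_{i,s}&=\sigma_{\mathrm{row}\,i,\;s\oplus1}(\vec B),\\
C_{j,t}&=(X\lor B_{j,t})\land\sigma_{\mathrm{col}\,j,\;t}(\vec R),\\
L&=\textstyle\bigwedge_{j,t} C_{j,t},\\
Y&=\textstyle\bigl(L\leftrightarrow\bigwedge_{j,t} C_{j,t}\bigr)\land\bigvee_{j,t} C_{j,t}.
\end{aligned}
$$

There are $n=6m+3$ variables. The graph does not depend on $D$, and the unique solution is always the all-ones state $\mathbf 1$. Only the equation of $Y$ is not monotone. Its first conjunct prevents the deletion of edges into $Y$, so that $Y$ can change only if every $C_{j,t}$ does.

**Theorem 9.** *$X=1$ is an actual cause of $Y=1$ in $(M_D,\mathbf 1)$ iff $D$ has a solution.*

## 6 Lower Bounds

### 6.1 Expressing Actual Causation

Draw a crossword $D$ by putting each word in each list independently with probability
$$p=2^{-\lceil m/2\rceil-1}.$$
Independently, draw a uniformly random matrix $a$. Let $D^+$ be the result of adding $a_\ell$ to $D_\ell$ for every line $\ell$. The *test distribution* returns $(M_D,\mathbf 1)$ or $(M_{D^+},\mathbf 1)$, each with probability $1/2$.

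**Theorem 10.** *Let $n=6m+3$ be sufficiently large, and let $\psi$ be a causal formula of size at most $2^{n^2/4000}$ and depth at most $n/(100\log n)$. With probability at least $1-2^{-n/25}$, all of the following hold:*

1. *$X=1$ is not an actual cause of $Y=1$ in $(M_D,\mathbf 1)$;*
2. *$X=1$ is an actual cause of $Y=1$ in $(M_{D^+},\mathbf 1)$;*
3. *$\psi$ has the same truth value in both settings.*

*Hence, on the test distribution, $\psi$ agrees with Definition 3 with probability less than $1/2+2^{-n/25}$.*

Applying (∗) gives the result announced in the introduction.

**Corollary 11.** *A scheme that agrees with Definition 3 with probability at least $1/2+2^{-n/25}$ on the test distribution has $\Omega(n/\log n)$ quantifiers. If it has at most $n/(100\log n)-2$ blocks, it has $\Omega(n)$ quantifiers. In particular, no definition given by schemes with a fixed number of quantifiers is equivalent to Definition 3.*

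Other values of $n$ are handled by adding isolated variables. Together with Proposition 7, this determines both measures up to constant factors, in the exponent for the first. At every fixed depth of at least 4, the smallest formula for actual causation has size $2^{\Theta(n^2)}$. With any fixed number of at least three blocks, the least number of quantifiers is $\Theta(n)$.

The proof of Theorem 10 uses Rossman's (2008) method for showing that shallow circuits do not notice a planted clique, which Li et al. (2017) developed for general patterns. An earlier bound for cliques, with an exponent that depends on the depth, is due to Beame (1990). The theorems of Rossman and of Li et al. concern patterns of fixed size. Our planted pattern grows with $n$, so I derive the version we need from the switching lemma.

Removing the restriction on depth would settle a major open problem. By Lemma 4, actual causation is in NP when the equations are given as tables, and each entry of the refined tables is expressed by basic causal formulas. If NP has polynomial-size circuits, then actual causation has formulas of size $2^{O(n)}$ and unrestricted depth.

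### 6.2 Deciding Actual Causation

In the idealized account of causal discovery given by Beckers (2025), the learner has performed every possible experiment. For a deterministic model, call the list of the outcomes of all $3^n$ interventions its *experimental record*. The earlier definitions listed in Section 4 can be evaluated from this record in time $2^{O(n)}$, which is polynomial in its length.

The *Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$.

**Theorem 12.** *Given the experimental record of a deterministic binary model, actual causation can be decided in time $2^{O(n^2)}$. If ETH holds, there is an $\varepsilon>0$ such that it cannot be decided in time $O(2^{\varepsilon n^2})$, even on the models $M_D$.*

Under ETH, then, even a learner with complete experimental knowledge cannot find the actual causes in time polynomial in the data. This conclusion places no restriction on the form of a definition.

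The hardness of crosswords is known: Gourvès et al. (2021) exclude time $2^{o(m^2)}$ for binary crosswords with $m$ slots under the randomized ETH. The new step is Theorem 9. For completeness, the Appendix gives a short deterministic reduction to our form of the puzzle, using their arrangement of variables along one direction of the grid and clauses along the other.

The time bound needs each of the main features of the construction. It needs the ancestor condition, by Proposition 7. It needs equations with many parents, since a graph of in-degree $k$ has at most $2^{kn}$ subgraphs. It also needs the single non-monotone equation:

**Proposition 13.** *For deterministic binary models whose equations are all monotone, actual causation can be decided from the experimental record in time $2^{O(n)}$.*

## 7 Conclusion

Quantifying over structural simplifications is more expressive than any fixed amount of quantification over sets of variables and their values. The agreement that Beckers observes on the examples in the literature therefore cannot be extended to an equivalence with any definition of the older form. This does not contradict his observation, as my bounds are asymptotic and concern models built for the purpose.

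The difference comes from the ancestor condition, which Beckers introduces to ensure that each deletion simplifies the causal structure. Keeping it raises the size of bounded-depth formulas from $2^{O(n)}$ to $2^{\Theta(n^2)}$, and under ETH it does the same for running time.

## Appendix: Proofs of Theorems

### Proof of Lemma 4

Suppose that $M'$ is as in Definition 3, with $M'^{\,v}=(M^v)_{\mathcal H}$. An actualized refinement returns $\{v_Z\}$ at the actual parent values, which gives (W1). Counterfactual dependence gives a state $w$ that satisfies (W2) and has $w_Y\ne y$. If $w_X=x$, then (W1), (W2) and induction along $\mathcal H$ would give $w=v$. So $w_X\ne x$.

Conversely, given a witness, take $M'=M_{\mathcal H}$, of which $v$ is a solution. The functions of $Z$ in $(M_{\mathcal H})^v$ and $(M^v)_{\mathcal H}$ agree at non-actual values of $A_Z$, where refinement affects neither. They agree at the actual values by (W1). So the two models are equal, and (W2) gives counterfactual dependence.

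For the last claim, let $\mathcal H$ satisfy the ancestor condition. Its ancestor relation is a strict partial order, and the predecessors of $Z$ that lie in $Pa_Z$ are exactly $Pa_Z^{\mathcal H}$. Conversely, given a strict partial order $\prec$, keep the edges $P\to Z$ of $\mathcal G$ with $P\prec Z$. By transitivity this subgraph satisfies the ancestor condition. In both directions $A_Z\cap Pa_Z$ is unchanged, and hence so are (W1) and (W2). ∎

### Proof of Proposition 7

For $A\subseteq\mathcal V\setminus\{Z\}$, let $\iota(Z,A,w,c)$ be the intervention that sets $A$ as in $w$ and all other variables except $Z$ as in $c$. Conditions (W1) and (W2) at $Z$, with $A_Z=A$, are equivalent to
$$\forall c\,\exists c'\;\Bigl([\iota(Z,A,v,c)]\,Z=v_Z\;\land\;\langle\iota(Z,A,w,c')\rangle\,Z=w_Z\Bigr),$$
with the second conjunct omitted when $Z$ is $X$.

For part 1, precede this by $n$ existential quantifiers for the sets $A_Z$ and then by $\exists w\,\forall Z$. That the sets come from a strict partial order, and that $v$ and $w$ have the right values at $X$ and $Y$, are side conditions. This gives $n+4$ quantifiers in three blocks. Expanding them gives a formula of depth 4 and size $2^{O(n^2)}$. To obtain one formula for all actual states, let the outer disjunction also range over $v$, and add $\mathcal V=v$ to the innermost conjunctions.

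For part 2, the first two paragraphs of the proof of Lemma 4 apply to arbitrary subgraphs. The sets $A_Z$ can now be chosen separately, so the prefix $\exists w\,\forall Z\,\exists A\,\forall c\,\exists c'$ suffices. Exhaustive evaluation takes time $2^{O(n)}$. ∎

### Proof of Theorem 9

**From a solution to a witness.** Let $a$ solve $D$. Define $\mathcal H$ as follows:

- keep $B_{j,t}\to R_{i,s}$ iff $a_{ij}\ne s\oplus t$;
- keep $R_{i,s}\to C_{j,t}$ iff $a_{ij}=s\oplus t$;
- delete every edge $B_{j,t}\to C_{j,t}$;
- keep all other edges.

In the original graph, the only indirect paths from $B_{j,t}$ to $C_{j,t}$ are the paths $B_{j,t}\to R_{i,s}\to C_{j,t}$, and each has lost an edge. The other deleted edges have no indirect path between their endpoints. So the ancestor condition holds.

The retained parents of $R_{i,s}$ are indexed by $E(a_{\mathrm{row}\,i},s\oplus1)$. Those of $C_{j,t}$ are $X$ and the $R$-variables indexed by $E(a_{\mathrm{col}\,j},t)$. Since these words are in their lists and the equations are monotone, (W1) holds at these variables. It holds at the others because they lose no parents.

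Let $w$ assign 1 to all $B$- and $R$-variables and 0 to the rest. Then (W2) holds at $C_{j,t}$, because $w_X=0$ and the deleted parent $B_{j,t}$ may be given the value 0. It is immediate at the other variables. So $(\mathcal H,w)$ is a witness.

**From a witness to a solution.** Let $(\mathcal H,w)$ be a witness. In the state $\mathbf 1$, changing any single parent of $L$ makes the function of $L$ return 0, and the same holds for $Y$. By (W1), all edges into $L$ and $Y$ are retained. By (W2), $w_L=\bigwedge w_{C_{j,t}}$, and therefore $w_Y=\bigvee w_{C_{j,t}}$. Since $w_Y=0$, every $C_{j,t}$ is 0 in $w$.

The $B$-variables are 1 in $w$, and so are the $R$-variables, by (W1) and (W2). By (W1), the retained $R$-parents of $C_{j,t}$ make $\sigma_{\mathrm{col}\,j,t}$ true whatever values the deleted ones take. If $B_{j,t}\to C_{j,t}$ were retained, (W2) would therefore force $C_{j,t}$ to be 1 in $w$. So all these edges are deleted.

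Consider the following subsets of $J\times J$:
$$K_1=\{((i,s),(j,t)) : B_{j,t}\to R_{i,s}\in\mathcal H\},\qquad K_2=\{((i,s),(j,t)) : R_{i,s}\to C_{j,t}\in\mathcal H\}.$$
They are disjoint by the ancestor condition. By (W1), each $R$-variable retains at least $m$ parents, and each $C$-variable retains at least $m$ of its $R$-parents. So $|K_1|,|K_2|\ge2m^2$. As $|J\times J|=4m^2$, the two sets partition $J\times J$, and each of these variables retains exactly $m$ such parents.

By (W1) again, the parents retained by $R_{i,0}$ are indexed by $E(u^i,1)$ for some $u^i\in D_{\mathrm{row}\,i}$. Likewise, the $R$-parents retained by $C_{j,0}$ are indexed by $E(z^j,0)$ for some $z^j\in D_{\mathrm{col}\,j}$. The pair $((i,0),(j,0))$ lies in $K_1$ iff $u^i_j=1$, and it lies in $K_2$ iff $z^j_i=0$. Exactly one of these holds, so $u^i_j=z^j_i$. The matrix with rows $u^i$ thus has columns $z^j$, and it solves $D$. ∎

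### Proof of Theorem 10

Let $I$ be the set of pairs $(\ell,u)$ of a line and a word, so that $|I|=2m2^m\le2^{2m}$. We regard crosswords as subsets of $I$. With $T_a=\{(\ell,a_\ell):\ell\text{ a line}\}$, we have $D^+=D\cup T_a$.

A *circuit* has one input for each element of $I$, negations, and AND and OR gates of any arity. Its size is its number of nodes, and its depth is the largest number of AND and OR gates on a path.

A *$\delta$-random restriction* independently leaves each input bit free with probability $\delta$, and otherwise gives it a uniformly random value. We use one external result.

**Switching Lemma** (Håstad, 1986; in this form, O'Donnell, 2014, Sec. 4.4). *Let a function have a CNF or DNF of width at most $\tau$. After a $\delta$-random restriction, its decision-tree depth is at least $k$ with probability at most $(5\delta\tau)^k$.*

Let $\gamma$ be a Boolean function on subsets of $I$. Call $T\subseteq I$ *essential* for $(\gamma,D)$ if the function $S\mapsto\gamma(D\cup S)$ on subsets $S\subseteq T$ depends on every element of $T$. An essential set is disjoint from $D$.

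**Lemma 14.** *Let $F\subseteq I\setminus D$, and suppose that $S\mapsto\gamma(D\cup S)$, on subsets of $F$, has a decision tree of depth at most $\tau$. Then $F$ contains at most $\tau^k2^{k^2/2}$ essential sets of size $k$.*

*Proof.* For $T'\subseteq F$, let $Q(T')$ be the set of elements queried by the tree on at least one input $S\subseteq T'$. Then $|Q(T')|\le\tau2^{|T'|}$.

If $T\subseteq F$ is essential and $T'\subsetneq T$, then $Q(T')$ meets $T\setminus T'$. Otherwise each $S\subseteq T$ would follow the same branch as $S\cap T'$, and $T$ would not be essential. So $T$ can be listed as $e_1,\dots,e_k$ with $e_{i+1}\in Q(\{e_1,\dots,e_i\})$ for $0\le i<k$. There are at most $\prod_{i<k}\tau2^i\le\tau^k2^{k^2/2}$ such lists. ∎

**Lemma 15.** *Let $\gamma$ have a circuit of size at most $2^{m^2}$ and depth at most $d$, where $d\ge1$. Put $\tau=4m^2$ and $q=(10\tau)^{-d}$. For $1\le k\le m$, the number $N_k$ of essential sets of size $k$ for $(\gamma,D)$ satisfies*
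$$\mathbb E\,N_k\le2\Bigl(\frac{\tau}{pq}\Bigr)^k2^{k^2/2}.$$

*Proof.* Write $p=2^{-h}$. Generate $D$ from independent uniform bits $y_{e,1},\dots,y_{e,h}$, for $e\in I$, by including $e$ iff all $h$ of its bits are 1. Independently mark each bit with probability $q$. Let $\rho$ leave the marked bits free and fix the others as in $y$. Then $\rho$ is a $q$-random restriction, and so is distributed as the composition of $d$ independent $1/(10\tau)$-random restrictions.

As a function of the bits, each circuit input has a decision tree of depth $h\le\tau$. Suppose that after $j-1$ of the restrictions every node of depth less than $j$ has a decision tree of depth at most $\tau$. Then each gate of depth $j$ has a CNF or DNF of width at most $\tau$. By the Switching Lemma, after the next restriction it has a decision tree of depth at most $\tau$, except with probability at most $2^{-\tau}$. Negations do not affect decision-tree depth. A union bound over the gates shows that $\gamma$ restricted by $\rho$ has such a tree, except with probability at most $2^{m^2-\tau}=2^{-3m^2}$.

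Let $F$ consist of those $e$ for which $y_{e,1}$ is marked, $y_{e,1}=0$, and $y_{e,2}=\dots=y_{e,h}=1$. The function $S\mapsto\gamma(D\cup S)$ on subsets of $F$ is obtained from the restricted function by leaving the bits $y_{e,1}$ with $e\in F$ free and fixing the other marked bits as in $y$. Let $N_k'$ count the essential sets of size $k$ inside $F$. By Lemma 14,
$$\mathbb E\,N_k'\le\tau^k2^{k^2/2}+2^{-3m^2}|I|^k\le2\tau^k2^{k^2/2}.$$

Whether a set is essential is determined by $D$. Given $D$, each $e\notin D$ belongs to $F$ independently with probability $pq/(1-p)\ge pq$. Hence $\mathbb E\,N_k'\ge(pq)^k\,\mathbb E\,N_k$, and the claim follows. ∎

**Lemma 16.** *Let $m$ be sufficiently large. Let $\Gamma$ be a circuit of size at most $2^{m^2/100}$ and depth at most $d$, where $d\ge1$ and $(d+1)\log(40m^2)\le m/8$. Then*
$$\Pr[\Gamma(D)\ne\Gamma(D^+)]\le3\cdot2^{-m/4}.$$

*Proof.* For a function $\gamma$, let $\mathrm{Rel}(\gamma)$ be the set of elements on which $S\mapsto\gamma(D\cup S)$, for $S\subseteq T_a$, depends. This set is essential for $(\gamma,D)$, because the remaining elements of $T_a$ never affect the value.

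A fixed set $T\subseteq I$ of size $k$ can lie in $T_a$ only if its elements belong to $k$ distinct lines. These lines have at most $k^2/4$ crossings, so they cover at least $km-k^2/4$ cells. Therefore
$$\Pr[T\subseteq T_a]\le2^{-km+k^2/4}.$$

Suppose that $\gamma$ has a circuit within the stated bounds, and let $1\le k\le m/6$. We use the independence of $a$ and $D$, then Lemma 15 and $1/p\le2^{m/2+3/2}$:
$$
\begin{aligned}
\Pr[\,|\mathrm{Rel}(\gamma)|=k\,]&\le2^{-km+k^2/4}\;\mathbb E\,N_k\\
&\le(10\tau/q)^k\,2^{-km/2+3k^2/4}\\
&\le2^{-km/4}.
\end{aligned}\tag{1}
$$
The last step uses $10\tau/q=(40m^2)^{d+1}\le2^{m/8}$ and $3k/4\le m/8$.

If $\Gamma(D)\ne\Gamma(D^+)$, then $\mathrm{Rel}(\Gamma)$ is nonempty. By (1), its size lies between 1 and $m/6$ with probability at most $2\cdot2^{-m/4}$. It remains to bound the probability that it is larger.

Evaluate each gate of $\Gamma$ by taking in its arguments one at a time. The nodes and the partial conjunctions and disjunctions form a fixed sequence of at most $2^{m^2/50}$ functions. Each has a circuit within the stated bounds. Each is a constant, an input, or a function of at most two earlier members.

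For constants and inputs, $|\mathrm{Rel}|\le1$. For a function of two earlier members, $\mathrm{Rel}$ is contained in the union of their two sets. So if $|\mathrm{Rel}(\Gamma)|>m/6$, the first member $\gamma$ with $|\mathrm{Rel}(\gamma)|>m/12$ has $|\mathrm{Rel}(\gamma)|\le m/6$. By (1), the probability that such a member exists is at most
$$2^{m^2/50}\sum_{k>m/12}2^{-km/4}\le2^{1+m^2/50-m^2/48}=2^{1-m^2/1200}.$$
This is at most $2^{-m/4}$ for large $m$. ∎

We can now prove the theorem. The truth value of a basic causal formula in $(M_D,\mathbf 1)$ is found by solving the intervened equations in order. Each of the $4m$ variables $R_{i,s}$ and $C_{j,t}$ requires at most one query of the form "is $u\in D_\ell$?", and the other variables require none. The truth value is thus computed from $D$ by a decision tree of depth at most $4m$, and hence by a DNF with at most $2^{4m}$ terms.

Substituting these DNFs into $\psi$ gives a circuit of size at most $2^{n^2/4000+O(m)}$ and depth at most $d=\lfloor n/(100\log n)\rfloor+2$. As $n=6m+3$,
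$$\frac{n^2}{4000}+O(m)=(0.009+o(1))\,m^2,\qquad(d+1)\log(40m^2)=(0.12+o(1))\,m.$$
So Lemma 16 applies for large $m$, and item 3 fails with probability at most $3\cdot2^{-m/4}$.

The matrix $a$ solves $D^+$, so item 2 always holds by Theorem 9. The probability that $D$ has a solution is at most $2^{m^2}p^{2m}\le2^{-2m}$, and by Theorem 9 this bounds the probability that item 1 fails. Finally, $3\cdot2^{-m/4}+2^{-2m}\le2^{-n/25}$ for large $m$.

Whenever all three items hold, $\psi$ is right in exactly one of the two settings. Its probability of being right on the test distribution is therefore at most $\frac12+\frac12\cdot2^{-n/25}$. ∎

### Proof of Corollary 11

All models $M_D$ have the same graph and the same actual state. By (∗), a scheme with $r$ quantifiers in $b$ blocks agrees on all of them with a single formula of size $2^{O(rn)}$ and depth at most $b+2$. By Theorem 10, either this size exceeds $2^{n^2/4000}$, so that $r=\Omega(n)$, or $r\ge b>n/(100\log n)-2$. ∎

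### Proof of Theorem 12

The record contains the actual state and, through the interventions on all but one variable, the table of each equation. For the upper bound, check the conditions of Lemma 4 for each of the at most $2^{n^2}$ strict partial orders and each state $w$.

For the lower bound we use a standard consequence of ETH. There are constants $\delta>0$ and $\Delta$ such that satisfiability cannot be decided in time $O(2^{\delta N})$ for CNFs with $N$ variables, at most three variables per clause, and at most $\Delta$ occurrences per variable. This follows from the Sparsification Lemma of Impagliazzo et al. (2001), after replacing the occurrences of each variable by copies linked in a cycle of implications.

Given such a CNF, put $K=\lceil\sqrt N\rceil$ and $m=3\Delta K+1$. First assign the variables to rows, one at a time, so that each row receives at most $K$ variables and variables sharing a clause receive different rows. At each step at most $K$ rows are full and at most $2\Delta$ others are excluded. As $K+2\Delta<m$, a row is always available.

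Say that two clauses *conflict* if some row contains a variable of each. A clause conflicts with at most $3\Delta K<m$ others. So we can greedily assign clauses to columns such that conflicting clauses receive different columns.

Give each occurrence of a variable in a clause the cell in the variable's row and the clause's column. Two occurrences in the same cell belong to the same clause, since distinct clauses in one column do not conflict. They then belong to the same variable, since the variables of a clause have different rows. So distinct occurrences have distinct cells.

Let the list of a row consist of the words in which all cells of the same variable carry the same bit. Let the list of a column consist of the words that satisfy every clause assigned to it, reading each bit as the value of the variable in that cell. Unused cells are unconstrained. The resulting crossword $D$ has a solution iff the CNF is satisfiable.

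The lists and the experimental record of $M_D$ can be computed in time $2^{O(m)}=2^{O(\sqrt N)}$. Moreover $n^2=(6m+3)^2\le\kappa N$ for a constant $\kappa$ depending only on $\Delta$. By Theorem 9, an algorithm running in time $O(2^{\varepsilon n^2})$ with $\varepsilon=\delta/\kappa$ would decide satisfiability in time $O(2^{\delta N})$, a contradiction. ∎

### Proof of Proposition 13

Let $v$ be the solution. We may assume that the candidate cause and effect are $X=v_X$ and $Y=v_Y$. Say that $A\subseteq\mathcal V$ *fixes* $Z$ if $f_Z(v_A)=\{v_Z\}$, and call $A$ *self-sufficient* if it fixes each of its members.

Form a directed graph whose vertices are the pairs $(A,Z)$ with $A$ self-sufficient and $Z\in A$. Draw an arc from $(A,Z)$ to $(A',Z')$ if $A\subseteq A'$, $Z'\notin A$, and $A'\setminus\{Z\}$ does not fix $Z'$. This graph can be built and searched in time $2^{O(n)}$. It suffices to show that actual causation holds iff it contains a path $(A_0,Z_0),\dots,(A_k,Z_k)$ with $Z_0=X$ and $Z_k=Y$.

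**From a witness to a path.** Take a witness $(\mathcal H,w)$ with as few edges as possible. By (W1) and (W2), only $X$ and its descendants in $\mathcal H$ can differ between $v$ and $w$. So $\mathcal H$ has a path from $X$ to $Y$. Let $Z_0,\dots,Z_k$ be a longest one, and let $A_i$ consist of $Z_i$ and its ancestors in $\mathcal H$. These sets are increasing, they are self-sufficient by (W1), and $Z_i\notin A_{i-1}$.

Since the path is longest, the edge $Z_{i-1}\to Z_i$ is the only path in $\mathcal H$ between its endpoints. Deleting it therefore preserves the ancestor condition, and deleting edges always preserves (W2). By minimality, the deletion must violate (W1) at $Z_i$. The ancestor condition gives $A_i\cap Pa_{Z_i}=Pa^{\mathcal H}_{Z_i}$, so $A_i\setminus\{Z_{i-1}\}$ does not fix $Z_i$, as required.

**From a path to a witness.** Put $A_{k+1}=\mathcal V$, and let the *rank* of $Z$ be the least $i$ with $Z\in A_i$. Then $Z_i$ has rank $i$. Keep the edges $P\to Z$ for which the rank of $P$ is at most that of $Z$. Ranks do not decrease along retained paths, so the ancestor condition holds. Condition (W1) holds because each $A_i$ is self-sufficient.

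Exchanging 0 and 1 in all variables preserves monotonicity, so we may assume that $v_X=1$. Set $w_X=0$. Compute each other $w_Z$, in topological order, by applying $f_Z$ with the retained parents as in $w$ and the deleted parents at 0. Then (W2) holds, and monotonicity gives $w\le v$ coordinatewise.

We show by induction that $v_{Z_i}=1$ and $w_{Z_i}=0$. This holds for $i=0$. For $i\ge1$, the set $A_i$ fixes $Z_i$ and $A_i\setminus\{Z_{i-1}\}$ does not. So there is a state $c$ that agrees with $v$ on $A_i\setminus\{Z_{i-1}\}$, has $c_{Z_{i-1}}=0$, and makes $f_{Z_i}$ differ from $v_{Z_i}$. Raising $Z_{i-1}$ to 1 restores the value $v_{Z_i}$. By monotonicity, $v_{Z_i}=1$ and $f_{Z_i}$ is 0 at $c$. The parent values used to compute $w_{Z_i}$ are at most those in $c$, so $w_{Z_i}=0$. For $i=k$ this gives $w_Y\ne v_Y$, and we have a witness. ∎
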